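\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Proof of the Approximability of\\ (1,2)-TSP on Power Law Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Gast, Hauptmann and Karpinski states that the $(1,2)$-TSP can be approximated within
$(\frac{11}{9}\zeta(\beta)+\frac{29}{72})/(\zeta(\beta)+\frac12)$
when the edges of cost one form a \emph{power law graph} (PLG) with exponent $\beta>1$.
We give a short proof, which yields the smaller ratio $\frac65-\frac{1}{8\zeta(\beta)}$ for every $\beta>1$.
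It assumes only that maximum $2$-matchings and maximum weight matchings can be found in polynomial time.
The same algorithm also has ratio at most $1+\frac14(\zeta(\beta)-1)$, and its expected ratio tends to $1$ on large random PLGs with fixed $\beta>1$.
We also sharpen the analysis of Christofides' algorithm for Graphic TSP on connected PLGs with $\beta>1$.
\end{abstract}

\section{Introduction}

The \emph{Traveling Salesman Problem} (TSP) asks for a cheapest closed tour through a finite set of points with given pairwise distances.
For metric distances, Christofides' algorithm has approximation ratio $3/2$ \cite{Chr76}.
Two much studied metrics come from a graph $G$.
The \emph{Graphic TSP} uses the shortest path metric of $G$.
Seb\H{o} and Vygen \cite{SV14} approximate it within $7/5$; see \cite{GST26} for recent progress.
In the \emph{$(1,2)$-TSP}, two vertices have distance $1$ if they are adjacent in $G$, and distance $2$ otherwise.
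Here Papadimitriou and Yannakakis \cite{PY93} obtained the ratio $7/6$, and Berman and Karpinski \cite{BK06} obtained $8/7$.
Adamaszek, Mnich and Paluch \cite{AMP18} gave faster and simpler algorithms with these two ratios.
A recent preprint of Zhong \cite{Zho26} shows that the ratio of $k$-Opt tends to $11/10$ as $k$ grows.

In a \emph{power law graph} (PLG) with exponent $\beta$, the number of vertices of degree $i$ decays like $i^{-\beta}$.
Gast, Hauptmann and Karpinski \cite{GHK15} studied both problems on such graphs.
Their main theorem on the $(1,2)$-TSP \cite[Section~5.1]{GHK15} gives, for every $\beta>1$, the approximation ratio
\[
\rho(\beta)=\frac{\frac{11}{9}\zeta(\beta)+\frac{29}{72}}{\zeta(\beta)+\frac12},
\qquad\text{where }\zeta(\beta)=\sum_{i\ge1}i^{-\beta}.
\]
For $\beta\ge3$ this is less than $11/10$, so none of the general ratios above implies the whole theorem.

\paragraph{Our Results}
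We give a short self-contained proof of this theorem, with the ratio
\[
\frac65-\frac1{8\zeta(\beta)}<\rho(\beta)\qquad\text{for every }\beta>1
\]
(Theorem~\ref{thm:main}).
The bound holds for PLGs of every size, with no error term for rounding.
The point is the simplicity of the proof: a still smaller ratio can be derived from the much more involved path cover algorithm of \cite{BK06}.

The other settings for which \cite{GHK15} gives upper bounds take a few lines each.
For $\beta>1$ our algorithm also has ratio at most $1+\frac14(\zeta(\beta)-1)$, which improves their bound for large exponents (Theorem~\ref{thm:large}).
On random PLGs with fixed $\beta>1$, its expected ratio tends to $1$ as the graph grows (Theorem~\ref{thm:random}).
For Graphic TSP on connected PLGs with $\beta>1$ we obtain the ratio $\frac12+\zeta(\beta)/(\zeta(\beta)+\frac{15}{16})$ (Lemma~\ref{lem:graphic}).
At $\beta=1.5$ this is below $1.24$, where \cite{GHK15} has $1.34$.
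We do not treat the hardness results of \cite{GHK15}.

\paragraph{Organization of the Paper}
Section~\ref{sec:method} explains the idea and its relation to earlier work, and Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:graphic} treats Graphic TSP.
The main theorem is proved in Section~\ref{sec:det}, which depends only on Section~\ref{sec:prelim}.
Sections~\ref{sec:large} and~\ref{sec:random} cover large exponents and random PLGs.

\section{The Method}\label{sec:method}

A cheap $(1,2)$-tour corresponds to a cover of $G$ by few disjoint paths.
As in \cite{PY93}, we start from a maximum $2$-matching and attach its cycles to other components.
In \cite{PY93} the attachments come from a bipartite matching between cycles and vertices, so two attaching edges may share a vertex.
An auxiliary digraph on the cycles is then decomposed into stars and paths of length two, and each shape has its own patching rule.
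The argument of \cite{GHK15} quotes the resulting inequality.
It also needs Hartvigsen's difficult algorithm \cite{Har84} to exclude triangles.\footnote{It further uses the inequality $c_2\le k$, in the notation of \cite[Section~5.1]{GHK15}. This inequality is not valid for arbitrary graphs: two disjoint $4$-cycles have $k=0$ and $c_2=2$. Our proof does not need it.}

We require the attaching edges to form a matching \emph{in $G$ itself}.
One pass along an optimum path cover shows that some such matching reaches every cycle in which no path ends.
Once redundant edges are dropped, each attaching edge has a cycle of its own, and this cycle unrolls into a pendant path.
What remains is to delete edges at the vertices of degree three, and each deletion is paid for by five edges.
Triangles need no special treatment, and there is no digraph to decompose.

Several ingredients have been used before.
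Our treatment of adjacent vertices of degree three is a form of the star patching in \cite{PY93}.
A cycle cover is combined with a matching of the graph in \cite{AMP18}, where the matching may contain half-edges.
Reaching as many bad components as possible and then dropping redundant edges is a technique from path partition algorithms \cite{CCK21,GCLZ23}, which use a path-cycle cover in place of our matching.
The auxiliary vertices in Lemma~\ref{lem:compute} are a standard device going back to Tutte \cite{Tut54}.
Alipour and Nowzari \cite{AN26} use a similar one to pair up the components of a $2$-matching.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[\cite{ACL01}]
An \emph{$(\alpha,\beta)$-PLG} is an undirected multigraph, possibly with loops, that has exactly $\lfloor e^\alpha/i^\beta\rfloor$ vertices of degree $i$ for $1\le i\le\lfloor e^{\alpha/\beta}\rfloor$, and no other vertices.
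\end{definition}

Throughout, $\beta>1$ and $\zeta=\zeta(\beta)$.
Loops and multiplicities do not affect distances, so we work with the underlying simple graph $G$.
A \emph{leaf} is a vertex with at most one neighbor.
Let $G$ have $n$ vertices and $\ell$ leaves.

If $e^\alpha<16$, then $n\le\sum_{i\le15}16/i<54$.
All our algorithms solve instances with $n<54$ exactly, in constant time.
We may therefore assume $e^\alpha\ge16$.
Since the $\lfloor e^\alpha\rfloor$ vertices of degree $1$ are leaves,
\begin{equation}\label{eq:plg}
n\le\zeta e^\alpha,\qquad n-\ell\le(\zeta-1)e^\alpha,\qquad \ell\ge\tfrac{15}{16}e^\alpha .
\end{equation}

A \emph{$2$-matching} is a spanning subgraph of $G$ with maximum degree at most $2$.
Its components are paths, possibly single vertices, and cycles of length at least $3$.
If exactly $a$ components are paths, it has $n-a$ edges.
A \emph{path cover} is a $2$-matching without cycles.
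Let $k$ be the least number of paths in a path cover.

Concatenating the $p$ paths of a path cover gives a $(1,2)$-tour of cost at most $n+p$.
Conversely, $G$ has a leaf, so every tour has $j\ge1$ edges of cost $2$.
Removing them leaves a path cover with $j$ paths.
Hence an optimum $(1,2)$-tour has cost
\begin{equation}\label{eq:opt}
\opt=n+k .
\end{equation}

We use two classical facts \cite{Edm65,Tut54}; see also \cite{Sch03}.
A maximum weight matching of an edge-weighted graph can be computed in polynomial time.
So can a \emph{maximum $2$-matching}, that is, one with the largest number of edges.

\section{Graphic TSP on Power Law Graphs}\label{sec:graphic}

Let $G$ be connected.
A tour in its shortest path metric is a closed walk through all vertices.
Such a walk uses at least $n-1$ distinct edges, and it uses each of the $\ell$ edges at the leaves at least twice.
Its length is therefore at least $n-1+\ell$.
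Christofides' tour costs at most the weight of a minimum spanning tree, here $n-1$, plus half the optimum \cite{Chr76}.
Its ratio is thus at most $\frac12+\frac{n-1}{n-1+\ell}$, and \eqref{eq:plg} gives the next bound.

\begin{lemma}\label{lem:graphic}
For $\beta>1$, Graphic TSP on connected $(\alpha,\beta)$-PLGs can be approximated in polynomial time within
$\frac12+\frac{\zeta(\beta)}{\zeta(\beta)+15/16}$.
\end{lemma}

This is the argument of \cite[Section~4]{GHK15} with a better lower bound on the optimum.
The denominator there is $\max\{2,\zeta+\frac12\}$, for $1<\beta<2.48$.
Ours is larger in that range, because $\zeta>1+2^{-\beta}>\frac{17}{16}$.

\section{(1,2)-TSP on Power Law Graphs}

\subsection{The Upper Bound for Deterministic PLGs}\label{sec:det}

Compute a maximum $2$-matching $F$ of $G$, and let $a$ be its number of paths.
Every path cover is a $2$-matching, so $a\le k$.
A \emph{link} is an edge of $G$ between two different components of $F$.
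A set of links \emph{touches} a cycle of $F$ if one of the links has an end on that cycle.
Otherwise it \emph{misses} the cycle.
Let $c$ be the least number of cycles of $F$ missed by a matching of links.

\begin{lemma}\label{lem:exist}
We have $c\le k-\ell/2$.
\end{lemma}

\begin{proof}
Take a path cover with $k$ paths.
Every leaf is an endpoint of its path, so we can direct the paths in such a way that at least $\ell/2$ of them end at a leaf.
No leaf lies on a cycle, so at most $k-\ell/2$ paths end on cycles of $F$.

Walk along each path, and select every link on it unless the edge just before it was selected.
The selected links form a matching.
If a path steps from a vertex $u$ of a cycle $C$ to a vertex outside $C$, then this step is a link, and either it or the preceding edge is selected.
Both contain $u$, so $C$ is touched.
Thus no path leaves a missed cycle, and so every missed cycle contains the last vertex of a path.
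\end{proof}

\begin{lemma}\label{lem:compute}
A matching of links that misses only $c$ cycles can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $U$ be the set of vertices on cycles of $F$.
Take the graph of all links and, for each cycle $C$, add $|C|-1$ new vertices adjacent to all vertices of $C$.
Any matching of this graph leaves a vertex uncovered on every cycle that its links miss.
Conversely, any matching of links extends to one that covers all of $U$ except one vertex on each missed cycle.
It therefore suffices to cover as many vertices of $U$ as possible and keep the links used.
This is a maximum weight matching problem, in which the weight of an edge is its number of ends in $U$.
\end{proof}

\begin{lemma}\label{lem:patch}
A path cover with $p\le\frac15(n+4a+2c)$ paths can be found in polynomial time.
\end{lemma}

\begin{proof}
Take the matching of Lemma~\ref{lem:compute}, and drop edges from it as long as the set of touched cycles stays the same.
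Each remaining link $e$ touches a cycle $C_e$ that no other remaining link touches.
Fix one such $C_e$ for each $e$, and let $v_e$ be the end of $e$ outside $C_e$.
The vertices $v_e$ are distinct because the links form a matching.
None of them lies on a chosen cycle $C_f$, because only $f$ touches $C_f$.

Starting from $F$, add each remaining link $e$ and remove one of the two edges of $C_e$ that meet $e$.
This turns $C_e$ into a \emph{tail}: a pendant path with $|C_e|\ge3$ edges, attached at $v_e$.
The resulting graph $H$ still has $n-a$ edges, and its maximum degree is at most $3$.
Each vertex of degree $3$ is some $v_e$, and carries one tail and two edges of $F$.
Now delete edges as follows.
\begin{enumerate}
\item While two vertices of degree $3$ are adjacent, delete the edge between them, which is an edge of $F$.
Charge this deletion to the edges of their two tails.
\item At each remaining vertex of degree $3$, delete one of its two edges of $F$.
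Charge this deletion to both of these edges and to the edges of its tail.
\item Delete one edge from each missed cycle.
\end{enumerate}
Afterwards all degrees are at most $2$.
Every cycle of $H$ is a cycle of $F$ that is either missed or contains some $v_e$, so it has lost an edge.
We thus obtain a path cover.
If Steps 1 and 2 delete $d$ edges in total, it has $p=a+c+d$ paths.

Each of these $d$ deletions is charged to at least five edges of $H$.
No edge is charged twice, since each tail is used once and the vertices in Step~2 are pairwise nonadjacent.
The missed cycles have at least $3c$ edges, and these are not charged.
Hence $5d\le n-a-3c$, that is, $5p\le n+4a+2c$.
\end{proof}

The algorithm concatenates these $p$ paths into a tour $\tau$.
By $a\le k$ and \eqref{eq:opt},
\[
5\,\cost(\tau)\le 6n+4a+2c\le 4\,\opt+2(n+c).
\]
Put $t=n+c+\ell/2$.
Lemma~\ref{lem:exist} gives $t\le\opt$.
The missed cycles contain no leaves, so $3c+\ell\le n$ and $t\le\frac32n$.
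Using \eqref{eq:plg} in the last step, we get
\[
\frac{\cost(\tau)}{\opt}\le\frac45+\frac{2(n+c)}{5t}
=\frac65-\frac{\ell}{5t}
\le\frac65-\frac{2\ell}{15n}
\le\frac65-\frac1{8\zeta}.
\]
Finally, $\rho(\beta)=\frac{11}9-\frac5{12(2\zeta+1)}$, and therefore
\[
\rho(\beta)-\Bigl(\frac65-\frac1{8\zeta}\Bigr)
=\frac{16\zeta^2-52\zeta+45}{360\,\zeta\,(2\zeta+1)}
=\frac{(4\zeta-\frac{13}2)^2+\frac{11}4}{360\,\zeta\,(2\zeta+1)}>0 .
\]
This completes the proof of the main theorem.

\begin{theorem}\label{thm:main}
For every $\beta>1$, the $(1,2)$-TSP on $(\alpha,\beta)$-PLGs can be approximated in polynomial time within
\[
\frac65-\frac1{8\zeta(\beta)}\;<\;\frac{\frac{11}{9}\zeta(\beta)+\frac{29}{72}}{\zeta(\beta)+\frac12}.
\]
\end{theorem}

\subsection{Large Exponents}\label{sec:large}

Let $q$ be the number of cycles of $F$.
In the proof of Lemma~\ref{lem:patch}, each of the $d$ deletions uses a tail of its own, and the tails come from distinct touched cycles.
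Hence $c+d\le q$, and the same tour satisfies
\begin{equation}\label{eq:add}
\cost(\tau)\le n+a+q\le\opt+q .
\end{equation}
Cycles contain no leaves, so \eqref{eq:plg} gives $q\le\frac13(n-\ell)\le\frac13(\zeta-1)e^\alpha$.
A path contains at most two leaves, so $\opt\ge n+\ell/2\ge\frac32\ell\ge\frac{45}{32}e^\alpha$.
Thus $q/\opt\le\frac{32}{135}(\zeta-1)$, which proves a second bound.

\begin{theorem}\label{thm:large}
For every $\beta>1$, the algorithm of Theorem~\ref{thm:main} has ratio at most $1+\frac14(\zeta(\beta)-1)$ on $(\alpha,\beta)$-PLGs.
\end{theorem}

For $\beta>2.729$, the ratio given in \cite[Section~5.2]{GHK15} equals
\[
1+\frac{\zeta(\beta)-1+\frac12(\zeta(\beta-1)-1)}{\zeta(\beta)+\frac12}.
\]
This is larger than ours, since $\zeta(\beta-1)>1$ and $\zeta(\beta)+\frac12<4$ in that range.

\subsection{The Upper Bound for Random PLGs}\label{sec:random}

In the random model of \cite{ACL01}, a vertex of degree $i$ receives $i$ copies, and a uniformly random perfect matching of all $S$ copies determines the edges.
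We assume that $S$ is even, so that the model is defined.
By \eqref{eq:add} and $\opt\ge n$, the expected ratio is at most $1+\E[q]/n$.
We bound $\E[q]$ by the standard first moment count of short cycles \cite{Bol80}.
For an earlier use of $2$-matchings with few components in sparse random graphs, see \cite{Fri11}.

Fix $\beta>1$ and an integer $L\ge3$, and let $n\ge4L$.
Degrees here refer to the multigraph.
The cycles of $F$ are disjoint.
Hence at most $n/L$ of them are longer than $L$, and at most $e^\alpha\sum_{i>L}i^{-\beta}$ contain a vertex of degree greater than $L$.

Every other cycle of $F$ has a length $j\le L$ and uses only vertices of degree at most $L$.
There are at most $(nL^2)^j$ ways to choose $j$ such vertices in order, with two copies of each.
Since $S\ge n\ge4L$, the $j$ pairs needed to form the cycle all occur with probability
\[
\frac1{(S-1)(S-3)\cdots(S-2j+1)}\le\Bigl(\frac2n\Bigr)^j .
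\]
Adding the three contributions gives
\[
\frac{\E[q]}n\le\frac1L+\frac{e^\alpha}{n}\sum_{i>L}i^{-\beta}+\frac1n\sum_{j=3}^{L}(2L^2)^j .
\]
We have $n\ge\frac{15}{16}e^\alpha$.
Letting first $\alpha$ and then $L$ tend to infinity shows that $\E[q]/n\to0$.

\begin{theorem}\label{thm:random}
For every fixed $\beta>1$, the expected ratio of the algorithm of Theorem~\ref{thm:main} on a random $(\alpha,\beta)$-PLG tends to $1$ as $\alpha\to\infty$.
\end{theorem}

In \cite[Section~5.3]{GHK15} the cases $\beta<2$, $\beta=2$ and $\beta>2$ are treated separately, and the bounds obtained there are constants greater than $1$.

\section{Further Research}

The proof of Theorem~\ref{thm:main} uses the power law only through the proportion of leaves.
We do not know how much the rest of the degree sequence can help in the worst case.
Another question is whether the analysis of $k$-Opt in \cite{Zho26} can be refined to take the leaves into account.

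\begin{thebibliography}{GCLZ23}

\bibitem[ACL01]{ACL01}
W.~Aiello, F.~Chung and L.~Lu.
A random graph model for power law graphs.
\emph{Experimental Mathematics} 10 (2001), 53--66.

\bibitem[AMP18]{AMP18}
A.~Adamaszek, M.~Mnich and K.~Paluch.
New approximation algorithms for $(1,2)$-TSP.
\emph{Proc.\ 45th ICALP}, LIPIcs 107 (2018), 9:1--9:14.

\bibitem[AN26]{AN26}
S.~Alipour and A.~Nowzari.
Sublinear-time and semi-streaming algorithms for path cover and TSP.
arXiv:2610.18701, 2026.

\bibitem[BK06]{BK06}
P.~Berman and M.~Karpinski.
$8/7$-approximation algorithm for $(1,2)$-TSP.
\emph{Proc.\ 17th SODA} (2006), 641--648. Extended version: ECCC TR05-069.

\bibitem[Bol80]{Bol80}
B.~Bollob\'as.
A probabilistic proof of an asymptotic formula for the number of labelled regular graphs.
\emph{European Journal of Combinatorics} 1 (1980), 311--316.

\bibitem[CCK+21]{CCK21}
Y.~Chen, Z.-Z.~Chen, C.~Kennedy, G.~Lin, Y.~Xu and A.~Zhang.
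Approximation algorithms for the directed path partition problems.
arXiv:2107.04699, 2021.

\bibitem[Chr76]{Chr76}
N.~Christofides.
Worst-case analysis of a new heuristic for the travelling salesman problem.
Report 388, GSIA, Carnegie Mellon University, 1976.

\bibitem[Edm65]{Edm65}
J.~Edmonds.
Maximum matching and a polyhedron with $0,1$-vertices.
\emph{Journal of Research of the National Bureau of Standards} 69B (1965), 125--130.

\bibitem[Fri11]{Fri11}
A.~Frieze.
On a greedy 2-matching algorithm and Hamilton cycles in random graphs with minimum degree at least three.
arXiv:1107.4947, 2011.

\bibitem[GCLZ23]{GCLZ23}
M.~Gong, Z.-Z.~Chen, G.~Lin and Z.~Zhan.
An approximation algorithm for covering vertices by $4^+$-paths.
arXiv:2304.12779, 2023.

\bibitem[GHK15]{GHK15}
M.~Gast, M.~Hauptmann and M.~Karpinski.
Approximability of TSP on power law graphs.
arXiv:1509.03976, 2015.

\bibitem[GST26]{GST26}
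S.~Gupta, M.~Sohrabi and L.~Tun\c{c}el.
Approximating graphic TSP by $b$-matchings.
arXiv:2611.13585, 2026.

\bibitem[Har84]{Har84}
D.~Hartvigsen.
\emph{Extensions of Matching Theory}.
PhD thesis, Carnegie Mellon University, 1984.

\bibitem[PY93]{PY93}
C.~H.~Papadimitriou and M.~Yannakakis.
The traveling salesman problem with distances one and two.
\emph{Mathematics of Operations Research} 18 (1993), 1--11.

\bibitem[Sch03]{Sch03}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem[SV14]{SV14}
A.~Seb\H{o} and J.~Vygen.
Shorter tours by nicer ears: $7/5$-approximation for the graph-TSP, $3/2$ for the path version, and $4/3$ for two-edge-connected subgraphs.
\emph{Combinatorica} 34 (2014), 597--629.

\bibitem[Tut54]{Tut54}
W.~T.~Tutte.
A short proof of the factor theorem for finite graphs.
\emph{Canadian Journal of Mathematics} 6 (1954), 347--352.

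\bibitem[Zho26]{Zho26}
X.~Zhong.
Improved approximation ratio for the $(1,2)$-TSP via an asymptotically tight analysis of $k$-Opt.
arXiv:2612.22863, 2026.

\end{thebibliography}

\end{document}
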